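# The Price of a Low-Dimensional Target in Finite Adaptability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric polyhedral policy maps the uncertainty affinely into a target space $\mathbb R^\ell$ and prepares one decision for each cell of a partition of that space. We ask what such policies achieve when the partition is refined without limit but $\ell$ stays below the uncertainty dimension $n$. For two-stage robust linear problems with nonnegative uncertain right-hand sides and $\ell\le n/2$, we prove that the worst-case ratio between the best such policy and the fully adjustable optimum is
$$\frac n\ell+\frac{n^{3/4}}{\sqrt\ell}$$
up to logarithmic factors. The return on additional dimensions therefore slows at $\ell=\sqrt n$, and a loss of about $n^{1/4}$ remains when half of all dimensions are kept. The upper bound is attained by an orthant-based partition that depends only on the uncertainty set. The lower bound holds for every affine map and any number of regions. The second term disappears for hyperplane trees of depth $\ell$, and also when expected cost replaces worst-case cost.

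## 1 Introduction

A contingency plan is usually triggered by a few indicators. A planner facing thousands of uncertain demands monitors some totals, compares them with thresholds, and executes the response prepared for the outcome. That response must be feasible in every scenario consistent with the indicators, so the quality of the plan is limited by what they reveal.

Rezaei, Wei and Han [18] formalize this structure for finite adaptability. Their *partition schemes* send a scenario $\xi\in\mathbb R^n$ through an affine map into a target space $\mathbb R^\ell$ and pull back a polyhedral partition of that space. The map is optimized or learned. Their main example, the orthant-based scheme, records only the signs of the $\ell$ coordinates. They motivate the framework by proving that polyhedral policies with $K$ regions converge to the fully adjustable optimum as $K\to\infty$.

That proof subdivides all $n$ coordinates. A scheme with $\ell<n$, however, never separates two scenarios with the same image, whatever the value of $K$. This case matters in practice. The orthant partitions in [18] are learned from at most ten classes, while $n$ reaches $50$ in one testbed and $2970$ in another. We therefore ask:

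> *How much is lost by using a target space of dimension $\ell$, if the affine map is chosen optimally and the number of regions is unlimited?*

We answer this question for the standard model of robust optimization (RO) with right-hand-side uncertainty. The paper makes three contributions.

The first is a construction. For every uncertainty set, we give an orthant-based partition with $\ell$ hyperplanes that is within a factor $\tilde O(n/\ell+n^{3/4}/\sqrt\ell)$ of full adjustability. The same partition works for all costs and constraint matrices, with or without first-stage decisions.

The second is a lower bound that matches this guarantee, up to logarithms, whenever $\ell/n$ is bounded away from one. The hard uncertainty sets are intersections of polynomially many budget constraints. Thus, in the worst case, $\ell$ signs are nearly as useful as $\ell$ exact real measurements, and a constant-factor guarantee requires $\ell=n-o(n)$.

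The third identifies the source of the term $n^{3/4}/\sqrt\ell$. The ratio falls to $\tilde\Theta(n/\ell)$ if a tree may choose different directions on different branches. It also falls to $\tilde\Theta(n/\ell)$ in stochastic programming (SP), even with robust constraints. The extra term is the cost of using one map that must perform well in all scenarios.

### 1.1 Literature Review

**Table 1.** Guarantees under limited adaptability or limited information.

| Reference | Limited resource | Setting | Conclusion |
|---|---|---|---|
| Bertsimas, Goyal and Sun [5] | Decisions | Right-hand side | Ratio bounded through the symmetry of the set |
| El Housni and Goyal [8] | Regions | Constraints | Polynomially many may barely improve on one |
| Kurtz [15] | Decisions | Integer recourse | Values of $K$ that ensure optimality |
| Rezaei, Wei and Han [18] | Regions | Convex, $\alpha$-Hölder | Error $O(K^{-\alpha/n})$ |
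| Bennouna et al. [2] | Linear observations | Objective | Criterion for recovering optimal decisions |
| Nelson, Nguyen and Woodruff [17] | Linear observations | Vector recovery | Bounds on the largest coordinate error |
| This paper | Target dimension | Right-hand side | Ratio $\tilde\Theta(n/\ell+n^{3/4}/\sqrt\ell)$ for $\ell\le n/2$ |

Finite adaptability originates with Bertsimas and Caramanis [3]. Its theory is mainly organized around the number of decisions, including convergence [13, 18], exactness [15] and lower bounds [8]. These results do not determine the loss when that number is unlimited and the target dimension is restricted. For $\ell=0$ the policy is static, and symmetry arguments give a ratio of $O(n)$ [5]. Our reduction to a geometric problem uses the domination argument familiar from affine and piecewise affine policies [1, 4]. The choice of what to observe appears in information discovery [19] and in the exact sufficiency results of [2]. We know of no earlier approximation bound in terms of the target dimension for our model.

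The closest technical work concerns deterministic sketching. With $\ell$ linear measurements, every coordinate of $\xi$ can be estimated within $O(\sqrt{\ln n/\ell})\,\|\xi\|_1$. This is optimal up to the logarithm by results of Gluskin and Ganguly (see [17], and [11] for one-sided errors). Combined with Lemma 1 below, it gives a ratio of $\tilde O(n/\sqrt\ell)$. We improve this by a factor of $\min\{\sqrt\ell,n^{1/4}\}$ and show that the improvement is optimal, both up to logarithms. Adaptive measurements are known to help on nonsymmetric convex sets; see Novak's example in [14].

Several ingredients are borrowed. Our normalization is Lozanovskii's factorization [16]. The pooling design combines Count-Min hashing [7], list-disjunct families [12] and code-based point queries [9, 17]. The lower bound starts from the kernel-projection argument of Gluskin and Ganguly and uses the leverage-score reweighting of Cohen et al. [6]. Defeating all linear maps with one random body is an idea of Gluskin [10]. The new steps are the decomposition of the uncertainty set in Section 3 and the budget system and fiber construction in Section 4.

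Section 2 states the main theorem. Sections 3 and 4 present the upper and lower bounds, Section 5 treats trees and SP, and Section 6 concludes. All proofs are in Appendix A. We write $[n]=\{1,\dots,n\}$ and $w(G)=\sum_{i\in G}w_i$. The all-ones vector is $\mathbf 1$, the unit vectors are $\mathbf e_i$, and vector inequalities are componentwise. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln n$.

## 2 Limits of Parametric Polyhedral Policies

Let $\Xi\subseteq\mathbb R^n_+$ be a polytope containing a strictly positive vector. The *fully adjustable problem* is
$$
z^\star=\inf_{x\in\mathcal X,\ \pi:\Xi\to\mathcal Y}\Big\{\langle c,x\rangle+\sup_{\xi\in\Xi}\langle d,\pi(\xi)\rangle\ :\ Ax+W\pi(\xi)\ge\xi\quad\forall\xi\in\Xi\Big\},\tag{1}
$$
where $\mathcal X$ and $\mathcal Y$ are polyhedral cones. We assume $0<z^\star<\infty$ and impose no sign conditions on $A$, $W$, $c$ or $d$. A nonnegative affine right-hand side $h(\xi)$ is covered by replacing $\Xi$ with $h(\Xi)$, in which case $n$ counts the uncertain rows.

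**Definition 1 (Partition Scheme [18]).** Let $(\mathcal L_k)_{k\in[K]}$ be a partition of $\mathbb R^\ell$ into closed polyhedra, which may share boundary points. For $T\in\mathbb R^{\ell\times n}$ and $\tau\in\mathbb R^\ell$, the regions
$$\Xi_k=\{\xi\in\Xi:T\xi+\tau\in\mathcal L_k\}$$
form a partition of *target dimension* $\ell$. It is *orthant-based* if the $\mathcal L_k$ are the $2^\ell$ closed orthants.

For a partition $\mathcal P$, let $z(\mathcal P)$ be the value of (1) when $\pi$ is replaced by one decision for each nonempty region, feasible throughout that region. The *price of the target dimension* is
$$
\Gamma(n,\ell)=\sup_{\text{instances of (1)}}\ \inf_{\mathcal P\text{ of target dimension }\ell}\ \frac{z(\mathcal P)}{z^\star}.
$$
The infimum ranges over $K$, the target partition and the affine map, all of which may depend on the instance. Restricting it to orthant-based partitions defines $\Gamma^{\rm orth}(n,\ell)$.

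**Theorem 1.** *There is an absolute constant $C$ such that, for all sufficiently large $n$ and all $1\le\ell<n$,*
$$
\max\left\{\frac n{\ell+1},\ \frac{n-\ell}{72\,n^{1/4}\sqrt{\ell\ln n}}\right\}\le\Gamma(n,\ell)\le\Gamma^{\rm orth}(n,\ell)\le C\left(\frac{n\ln n}{\ell}+\frac{n^{3/4}\ln^3n}{\sqrt\ell}\right).
$$
*The partition in the upper bound depends only on $\Xi$ and $\ell$. The lower bounds hold without first-stage decisions and apply to every policy that is a function of $\ell$ linear measurements.*

For $\ell\le(1-\delta)n$ with fixed $\delta>0$, the two sides agree up to logarithmic factors. Two consequences follow by substitution.

**Corollary 1.** *If $\ell=\lfloor n^\alpha/2\rfloor$ with fixed $\alpha\in(0,1]$, then*
$$\Gamma(n,\ell)=n^{\max\{1-\alpha,\ 3/4-\alpha/2\}+o(1)}.$$
*Moreover, for large $n$ and $1\le\ell<n$, a guarantee $\Gamma(n,\ell)\le\rho$ requires $\ell\ge n-72\rho\,n^{3/4}\sqrt{\ln n}$.*

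The analysis rests on a geometric reformulation. The set of nonnegative vectors dominated by a point of $\Xi$ is a down-closed polytope. It can therefore be written as $\{a\ge0:\langle g,a\rangle\le1\ \forall g\in\mathcal G\}$ for a finite set $\mathcal G\subset\mathbb R^n_+$. For $a\ge0$, define
$$\|a\|_\Xi=\max_{g\in\mathcal G}\langle g,a\rangle .$$
This function is monotone and sublinear. For $\rho>0$, we have $\|a\|_\Xi\le\rho$ exactly when $a\le\rho\xi$ for some $\xi\in\Xi$.

The *envelope* of a nonempty compact set $R\subseteq\Xi$ is the vector with entries $\operatorname{env}(R)_i=\max_{\xi\in R}\xi_i$. A decision is feasible throughout $R$ if and only if it is feasible for the right-hand side $\operatorname{env}(R)$.

**Lemma 1.**

1. *After a positive rescaling of the coordinates,*
$$\mathbf 1\in\Xi\qquad\text{and}\qquad\xi([n])\le n\quad\forall\xi\in\Xi.\tag{2}$$
2. *Every partition satisfies $z(\mathcal P)\le z^\star\max_k\|\operatorname{env}(\Xi_k)\|_\Xi$, with the maximum taken over nonempty regions.*
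3. *Equality holds, with $z^\star=1$, for the instance with no first stage and recourse problem*
$$\min\{t:\ u\ge\xi,\ u\ge0,\ \langle g,u\rangle\le t\ \ \forall g\in\mathcal G\}.\tag{3}$$

Each single coordinate of an envelope is cheap, because it is attained by a scenario:
$$\|\operatorname{env}(R)_i\,\mathbf e_i\|_\Xi\le1.\tag{4}$$
Hence the static policy has ratio at most $n$. At the other extreme, refining a grid shows that $\Gamma(n,n)=1$.

## 3 A Near-Optimal Orthant-Based Scheme

Throughout this section, we assume (2) and set $\Delta=\lceil\log_2 2n\rceil$. Each hyperplane of the construction compares the total demand $\xi(H)$ of a set $H\subseteq[n]$, called a *pool*, with a threshold.

### 3.1 Pooling

Since scenarios are nonnegative, the total of a pool bounds each of its members from above. Given a family $\mathcal H$ of pools and a vector $w\ge0$, the best such bound exceeds $w_i$ by the *interference*
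$$\eta_i(w)=\min\{w(H\setminus\{i\}):i\in H\in\mathcal H\}.$$
The next lemma controls all order statistics of the interference at once.

**Lemma 2.** *Let $U\subseteq[n]$.*

1. *For every integer $k\ge1$, there is a family of at most $16k\Delta$ subsets of $U$ with the following property. For every $w\in\mathbb R^U_+$, fewer than $k$ indices of $U$ fail to lie in a member $G$ with $w(G)\le2w(U)/k$.*
2. *For every $r\in[n]$, there is a family of at most $3000r\Delta^3$ subsets covering $U$ with the following property. For every $w\in\mathbb R^U_+$ and every $s\le|U|$, the $s$-th largest interference is at most $w(U)/\sqrt{r\min\{s,r\}}$.*

### 3.2 Decomposition and Thresholds

Pooling alone leaves a few coordinates with large interference. These are expensive only if some $g\in\mathcal G$ concentrates its weight on them. Such a vector $g$ is also a budget constraint that limits their total demand, so pooling them separately produces little interference. The construction balances these two effects.

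Call a nonempty set $G$ *tight* if some $g\in\mathcal G$ satisfies $g_i\ge n^{-1/4}|G|^{-1/2}$ for all $i\in G$. Given $r\in[n]$, proceed in three steps.

- *Decomposition.* Choose a maximal family of disjoint tight sets $G_1,\dots,G_J$. Let $U$ be the set of remaining coordinates.
- *Pooling.* Apply Lemma 2(2) to $U$ with parameter $r$. Apply it to each $G_j$ satisfying $r|G_j|>n$ with parameter $r_j=\lceil r|G_j|/n\rceil$.
- *Thresholding.* For every resulting pool $H$ and every $q\in[\Delta]$, include the hyperplane $\xi(H)=2^q$.

When $\mathcal G$ is listed explicitly, the first step requires only repeated sorting of the remaining entries of its vectors.

**Proposition 1.**

1. *For every integer $1\le k\le\sqrt n$, there is an orthant-based partition with at most $16k\Delta$ hyperplanes whose nonempty regions satisfy $\|\operatorname{env}(R)\|_\Xi\le4n/k$.*
2. *The three-step construction uses at most $9000r\Delta^4$ hyperplanes, and its nonempty regions satisfy*
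$$\|\operatorname{env}(R)\|_\Xi\le\frac{2n}r+(8+2\ln n)\frac{n^{3/4}}{\sqrt r}.$$

## 4 Lower Bounds for Arbitrary Schemes

A *fiber* of $T$ is a nonempty set of the form $\{\xi\in\Xi:T\xi=b\}$. Every fiber lies within one region of any scheme that uses $T$. By Lemma 1(3), it suffices to find, for each $T$, a fiber with an expensive envelope.

### 4.1 A Single Budget

The simplex accounts for the range $\ell\le\sqrt n$.

**Proposition 2.** *Let $\Xi=\{\xi\ge0:\xi([n])=1\}$ and $T\in\mathbb R^{\ell\times n}$. The fiber $F$ through $\mathbf 1/n$ satisfies $\|\operatorname{env}(F)\|_\Xi\ge n/(\ell+1)$.*

The simplex cannot give more. Measuring the totals of $\ell$ nearly equal groups already achieves the ratio $\lceil n/\ell\rceil$.

### 4.2 Overlapping Budgets

Group totals work on the simplex because its coordinates are interchangeable. To go further, we use a system of budgets that no rearrangement of the coordinates approximately preserves.

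**Lemma 3.** *For all sufficiently large $n$, there are $N=\lceil n^{3/2}\rceil$ sets $L_1,\dots,L_N\subseteq[n]$ such that:*

1. *every set has at most $2\sqrt n$ elements;*
2. *every index lies in at least $N/(2\sqrt n)$ of the sets;*
3. *every nonnegative $n\times n$ matrix $Q$ with zero diagonal and all row and column sums at most one satisfies*
$$\frac1N\sum_{t=1}^N\ \max_{t'\in[N]}\ \sum_{i\in L_t}\sum_{j\in L_{t'}}Q_{ij}\le4\ln n.$$

The next lemma provides directions that $T$ cannot see. Each raises one coordinate and compensates by changing others, and no coordinate carries too much of the total compensation.

**Lemma 4.** *For every $T\in\mathbb R^{\ell\times n}$ with $1\le\ell<n$, there is a matrix $V\in\mathbb R^{n\times n}$ with $TV=0$ and $\operatorname{tr}V\ge(n-\ell)/4$ such that, for every $i$,*
$$0\le V_{ii}\le1,\qquad\sum_{j\ne i}V_{ij}^2\le\frac{2\ell}n,\qquad\sum_{j\ne i}V_{ji}^2\le\frac{2\ell}n.$$

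For a typical set $L_t$, one background scenario can absorb the compensation for any member of $L_t$. By Lemma 3, this background uses little of any budget. The fiber through it then contains a separate demand spike for each member of $L_t$, and the prepared decision must cover all of them.

**Proposition 3.** *Let $\Xi=\{\xi\ge0:\xi(L_t)\le1\ \forall t\in[N]\}$, with the sets of Lemma 3. Every $T\in\mathbb R^{\ell\times n}$ with $1\le\ell<n$ has a fiber $F$ with*
$$\|\operatorname{env}(F)\|_\Xi\ge\frac{n-\ell}{8\sqrt n+64\,n^{1/4}\sqrt{\ell\ln n}}.$$

For this set, (3) has $n+1$ variables and $O(n^{3/2})$ constraints. The same instance serves all $\ell\ge\sqrt n$.

## 5 Extensions to Trees and SP

### 5.1 Tree-Based Partitions

A hyperplane tree tests an affine inequality at each internal node, and its leaves define closed regions. Define $\Gamma^{\rm tree}(n,\ell)$ like $\Gamma(n,\ell)$, with the infimum taken over trees of depth at most $\ell$. Each scenario undergoes at most $\ell$ tests, but the target dimension may be as large as $n$ because different branches can use different directions.

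**Theorem 2.** *For an absolute constant $C$ and all $1\le\ell\le n$,*
$$\frac n{\ell+1}\le\Gamma^{\rm tree}(n,\ell)\le C\,\frac n\ell\ln\frac{2n}\ell.$$

The upper bound applies the standard dyadic search for heavy coordinates [7] after the normalization (2). At $\ell=\lfloor n/2\rfloor$, a tree with at most $2^\ell$ leaves is within a constant factor of optimal. On the instance of Proposition 3, every scheme of target dimension $\ell$ loses a factor $\Omega(n^{1/4}/\sqrt{\ln n})$.

### 5.2 Expected Cost with Robust Constraints

Rezaei, Wei and Han [18] also propose minimizing expected cost while keeping each decision feasible throughout its region. We consider this model without a first stage. Let
$$\phi(a)=\min\{\langle d,y\rangle:Wy\ge a,\ y\in\mathcal Y\},$$
and assume that $\phi$ is finite and positive on $\mathbb R^n_+\setminus\{0\}$. For a distribution on $\Xi$ with $\mathbb E\,\phi(\xi)>0$, a partition has the ratio
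$$\mathbb E\,\phi\big(\operatorname{env}(\Xi_{k(\xi)})\big)\big/\,\mathbb E\,\phi(\xi),$$
where $k(\xi)$ indexes the first region containing $\xi$. Let $\Gamma^{\rm SP}(n,\ell)$ be the supremum, over instances and distributions, of the infimum of this ratio over partitions of target dimension $\ell$.

**Theorem 3.** *For an absolute constant $C$, all $n\ge2$ and all $1\le\ell\le n$,*
$$\frac n{\ell+1}\le\Gamma^{\rm SP}(n,\ell)\le C\,\frac{n\ln n}\ell.$$

The upper bound uses the Count-Min sketch [7]. Expensive fibers still exist, but for any given distribution the map can be chosen so that they contribute little to the expectation.

## 6 Conclusion

Under right-hand-side uncertainty, refining a partition cannot compensate for a small target space. When $\ell/n$ is bounded away from one, the remaining worst-case loss is $\tilde\Theta(n/\ell+n^{3/4}/\sqrt\ell)$, and the orthant-based scheme attains it. Richer partitions of the same target space can improve this guarantee only by logarithmic factors, whereas branch-dependent directions can improve it polynomially. These are asymptotic statements about policy quality. They do not bound the effort of optimizing over all regions.

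Three questions remain open. First, the logarithmic factors in Theorem 1 do not match. Second, our bounds do not determine the price when $n-\ell=o(n)$. Third, the upper bounds scale recourse decisions, so integer recourse will require other methods.

## Appendix A: Mathematical Proofs

**Proof of Lemma 1.** For the first part, let $u>0$ maximize $\sum_i\ln u_i$ over $\Xi$. First-order optimality gives $\sum_i\xi_i/u_i\le n$ for all $\xi\in\Xi$. Dividing coordinate $i$, and row $i$ of the constraints, by $u_i$ yields (2). This rescaling preserves costs and every class of partitions considered here.

For the second part, let $\rho=\max_k\|\operatorname{env}(\Xi_k)\|_\Xi$ and choose $\xi^k\in\Xi$ with $\operatorname{env}(\Xi_k)\le\rho\xi^k$. Given a feasible pair $(x,\pi)$ for (1), use the first-stage decision $\rho x$ and the regional decisions $\rho\pi(\xi^k)$. They belong to the cones $\mathcal X$ and $\mathcal Y$, and
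$$A(\rho x)+W(\rho\pi(\xi^k))\ge\rho\xi^k\ge\xi\qquad\forall\xi\in\Xi_k.$$
Their cost is at most $\rho$ times that of $(x,\pi)$. Taking the infimum proves the claim.

For the third part, the cheapest decision in (3) that is feasible throughout $R$ costs $\|\operatorname{env}(R)\|_\Xi$. Also $z^\star=\max_{\xi\in\Xi}\|\xi\|_\Xi=1$, since a maximizer of $\xi([n])$ over $\Xi$ has norm one. ∎

**Proof of Lemma 2.** By homogeneity we may assume $w(U)=1$, the case $w=0$ being trivial.

*Part 1.* Draw independent uniformly random maps $h_1,\dots,h_\Delta:U\to[16k]$, and call the sets $h_a^{-1}(b)$ *buckets*. Fix $S\subseteq U$ with $|S|=k$ and reveal the $k\Delta$ values $h_a(i)$, $i\in S$, one at a time. Each repeats an earlier value of the same map with conditional probability at most $1/16$. The probability of at least $k\Delta/2$ repeats is therefore at most
$$2^{k\Delta}16^{-k\Delta/2}=2^{-k\Delta}\le(2n)^{-k}.$$
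By a union bound, we can fix the maps so that $\sum_a|h_a(S)|\ge k\Delta/2$ for every $k$-element set $S$.

Call a bucket heavy if its weight exceeds $2/k$. Each map has fewer than $k/2$ heavy buckets, so there are fewer than $k\Delta/2$ in total. Hence no $k$ indices can all have only heavy buckets.

*Part 2.* Fix a power of two $k\le r$ and set $q=\lceil\sqrt{8r/k}\rceil\le4\sqrt{r/k}$. Draw independent uniformly random maps $f_1,\dots,f_{q\Delta}:U\to[11q]$. Two distinct indices collide under at least $\Delta$ of them with probability at most
$$\binom{q\Delta}{\Delta}(11q)^{-\Delta}\le(e/11)^\Delta\le4^{-\Delta}\le(2n)^{-2}.$$
Fix the maps so that this happens for no pair. Let $\mathcal H_k$ consist of all sets $G\cap f_a^{-1}(b)$, where $G$ is a bucket from Part 1. This family covers $U$, and
$$|\mathcal H_k|\le16k\Delta\cdot q\Delta\cdot11q\le3000r\Delta^2.$$

Suppose $i$ lies in a bucket $G$ with $w(G)\le2/k$. Each other member of $G$ collides with $i$ under at most a $1/q$ fraction of the maps $f_a$. Averaging over these maps gives a pool $H\in\mathcal H_k$ containing $i$ with
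$$w(H\setminus\{i\})\le\frac2{kq}\le\frac1{\sqrt{2kr}}.$$
By Part 1, fewer than $k$ indices have larger interference.

Finally, take the union of the families $\mathcal H_k$ over the at most $\Delta$ powers of two $k\le r$. Given $s$, choose such a $k$ with $k\le\min\{s,r\}<2k$. The $s$-th largest interference is then at most $1/\sqrt{2kr}\le1/\sqrt{r\min\{s,r\}}$. ∎

**Proof of Proposition 1.** We repeatedly use the following fact. If one point of an orthant region lies strictly on one side of a defining hyperplane, then the whole region lies in the corresponding closed half-space.

*Part 1.* Apply Lemma 2(1) to $U=[n]$, and use the hyperplane $\xi(G)=3n/k$ for each member $G$ of the family. Fix a region $R$ and a point $\xi\in R$. With fewer than $k$ exceptions, each index $i$ lies in a member with $\xi(G)\le2n/k<3n/k$, so $\operatorname{env}(R)_i\le3n/k$. Using $\|\mathbf 1\|_\Xi\le1$ for these indices and (4) for the exceptions gives
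$$\|\operatorname{env}(R)\|_\Xi\le3n/k+k\le4n/k.$$

*Part 2.* Each pooled tight set has $r_j\le2r|G_j|/n$. The parameters of all applications of Lemma 2 therefore sum to at most $3r$. With $\Delta$ thresholds per pool, there are at most $9000r\Delta^4$ hyperplanes.

Set $\kappa=n^{3/4}/\sqrt r\ge1$, and fix a region $R$ and a point $\xi\in R$. For a pool $H$, let $q\in[\Delta]$ be least with $\xi(H)<2^q$. It exists because $\xi(H)\le n<2^\Delta$. Every $\xi'\in R$ then satisfies $\xi'(H)\le2^q\le2\max\{1,\xi(H)\}$. Consequently, every pooled index satisfies
$$\operatorname{env}(R)_i\le2\big(1+\xi_i+\eta_i(\xi)\big).\tag{5}$$

Consider first a tight set $G_j$. Since $\langle g,\xi'\rangle\le1$ for all $g\in\mathcal G$ and $\xi'\in\Xi$, tightness gives
$$\xi'(G_j)\le n^{1/4}\sqrt{|G_j|}\qquad\forall\xi'\in\Xi.$$
If $r|G_j|\le n$, this bound is at most $\kappa$, so $\operatorname{env}(R)_i\le\kappa$ on $G_j$. Otherwise, Lemma 2(2) with $s=1$ gives
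$$\eta_i(\xi)\le n^{1/4}\sqrt{|G_j|/r_j}\le\kappa\qquad\forall i\in G_j.$$

Next, order $U$ by decreasing interference. Set $a_i=n/\sqrt{rs}$ if $i$ is in position $s$, and $a_i=0$ outside $U$. Lemma 2(2) and (2) give $\eta_i(\xi)\le n/r+a_i$ on $U$.

For any $g\in\mathcal G$, the $s$-th largest entry of $g$ on $U$ is less than $n^{-1/4}s^{-1/2}$. Otherwise its $s$ largest entries would define a tight subset of $U$, contradicting maximality. The rearrangement inequality now yields
$$\|a\|_\Xi\le\sum_{s=1}^n\frac{n}{\sqrt{rs}}\cdot\frac1{n^{1/4}\sqrt s}\le\kappa(1+\ln n).$$
Combining these estimates with (5),
$$\operatorname{env}(R)\le2\big[(1+\kappa+n/r)\mathbf 1+\xi+a\big].$$
Since $\|\mathbf 1\|_\Xi\le1$, $\|\xi\|_\Xi\le1$ and $\kappa\ge1$, the right side has norm at most $2n/r+(8+2\ln n)\kappa$. ∎

**Proof of Proposition 2.** Here $\|a\|_\Xi=a([n])$. The polytope $F$ is defined by nonnegativity and $\ell+1$ equations, so each vertex $v$ has at most $\ell+1$ nonzero entries. As these sum to one, $\sum_iv_i^2\ge1/(\ell+1)$. Write $\mathbf 1/n=\mathbb E\,v$ for a random vertex $v$ of $F$. Then
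$$\frac1{\ell+1}\le\mathbb E\sum_iv_i^2\le\sum_i\operatorname{env}(F)_i\,\mathbb E\,v_i=\frac{\|\operatorname{env}(F)\|_\Xi}n.\qquad∎$$

**Proof of Lemma 3.** Place each index in each set independently with probability $p=n^{-1/2}$. By Chernoff bounds, the first two properties fail with probability at most $Ne^{-\sqrt n/3}+ne^{-n/8}=o(1)$.

The left side of the third property is convex in $Q$. The admissible matrices form a bipartite matching polytope, whose vertices are integral. It therefore suffices to consider matrices with $Q_{ij}=1$ if $j=\sigma(i)$ and $Q_{ij}=0$ otherwise, where $\sigma$ is an injective partial map on $[n]$ without fixed points. There are at most $(n+1)^n$ such maps, and the inner double sum equals $|\sigma(L_t)\cap L_{t'}|$.

Fix $\sigma$, and set $m=\lceil\ln n\rceil$ and $\delta=2^m/m!$. Let $\mathcal E(t,t')$ be the event that
$$|L_{t'}|\le2\sqrt n\qquad\text{and}\qquad|\sigma(L_t)\cap L_{t'}|\ge3m.$$
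We bound its probability in two cases.

- If $t'\ne t$, condition on $L_{t'}$. The event requires $L_t$ to contain $m$ elements of $\sigma^{-1}(L_{t'})$, a set of size at most $2\sqrt n$. Its conditional probability is at most $(2\sqrt n\,p)^m/m!=\delta$.
- If $t'=t$, the event requires $3m$ arcs $i\to\sigma(i)$ to have both ends in $L_t$. Each arc has two distinct ends and meets at most two other arcs, so $m$ of these arcs are pairwise disjoint. The probability is at most $\binom nmp^{2m}\le1/m!\le\delta$.

Call $t$ *bad* if $\mathcal E(t,t')$ occurs for some $t'$. Suppose $3n$ indices are bad, and choose a witness $t'=\psi(t)$ for each. Form the graph on these indices whose edges are the pairs $\{t,\psi(t)\}$ of distinct vertices. No subgraph has more edges than vertices, so each subgraph has a vertex of degree at most two, and the graph is $3$-colorable. Hence there is a set $S$ of $n$ bad indices such that each $t\in S$ has $\psi(t)=t$ or $\psi(t)\notin S$.

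There are at most $N^{2n}$ choices of $S$ and $\psi|_S$. For a fixed choice, condition on all sets indexed outside $S$. The events $\mathcal E(t,\psi(t))$, $t\in S$, are then independent, and each has probability at most $\delta$. Thus the probability that some $\sigma$ has at least $3n$ bad indices is at most
$$\big((n+1)N^2\delta\big)^n.$$
This tends to zero, because $\delta\le(2e/m)^m$ decays faster than every power of $n$.

Choose an outcome in which the first two properties hold and every $\sigma$ has fewer than $3n$ bad indices. A bad index contributes at most $2\sqrt n$ to the sum over $t$, and any other index contributes less than $3m$. The average is therefore at most
$$3m+\frac{3n\cdot2\sqrt n}N\le3m+6\le4\ln n$$
for large $n$. ∎

**Proof of Lemma 4.** Set $\beta=2\ell/n$. If $\ell\ge n/4$, let $V$ be the orthogonal projection onto $\ker T$. Its trace is at least $n-\ell$, its diagonal lies in $[0,1]$, and both off-diagonal sums equal $V_{ii}-V_{ii}^2\le1/4\le\beta$.

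Now suppose $\ell<n/4$, so that $\beta<1/2$. We use a form of the reweighting in [6] and include its proof. For $\varepsilon>0$ and $\gamma\in(-\infty,0]^n$, set
$$D=\operatorname{diag}(e^{\gamma_j}),\qquad M=\varepsilon I+TDT^\top,\qquad\Pi=D^{1/2}T^\top M^{-1}TD^{1/2}.$$
The matrix $\Pi$ is symmetric, has rank at most $\ell$, and satisfies $0\preceq\Pi\preceq I$. In particular, $\operatorname{tr}\Pi\le\ell$.

The function $\Phi(\gamma)=\ln\det M-\beta\sum_j\gamma_j$ is at least $\ell\ln\varepsilon+\beta\|\gamma\|_1$, so it attains its minimum on $(-\infty,0]^n$. Its partial derivatives are $\Pi_{jj}-\beta$. At a minimizer, therefore, $\Pi_{jj}\le\beta$ for every $j$, with equality whenever $\gamma_j<0$. It follows that $S=\{j:\gamma_j=0\}$ has at least $n-\ell/\beta=n/2$ elements.

Let $E$ be the diagonal indicator matrix of $S$. Since $D^{1/2}E=E$, we may define
$$V_\varepsilon=(I-DT^\top M^{-1}T)E=(I-D^{1/2}\Pi)E.$$
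Its diagonal entries are $1-\Pi_{ii}\in[1/2,1]$ on $S$ and zero elsewhere, so its trace is at least $n/4$. Its off-diagonal entries are bounded in absolute value by those of $\Pi$. Since $\Pi$ is symmetric and
$$\sum_j\Pi_{ij}^2=(\Pi^2)_{ii}\le\Pi_{ii}\le\beta,$$
both off-diagonal bounds hold.

Finally, $TV_\varepsilon=\varepsilon M^{-1}TE$. For $i\in S$, write $t_i=T\mathbf e_i$. As $M\succeq\varepsilon I$,
$$\|\varepsilon M^{-1}t_i\|_2^2\le\varepsilon\,t_i^\top M^{-1}t_i=\varepsilon\Pi_{ii}\le\varepsilon.$$
The matrices $V_\varepsilon$ are bounded, and any limit point as $\varepsilon\downarrow0$ has all the required properties. ∎

**Proof of Proposition 3.** Every index lies in some $L_t$, so $\Xi$ is a polytope, $\|a\|_\Xi=\max_ta(L_t)$ and $\|\mathbf e_i\|_\Xi=1$. Take $V$ from Lemma 4. For $t\in[N]$, define the background $h^t$ and the scale $\mu_t$ by
$$h^t_j=\Big(\sum_{i\in L_t\setminus\{j\}}V_{ji}^2\Big)^{1/2},\qquad\mu_t=1+2\|h^t\|_\Xi.$$
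Let $F_t$ be the fiber through $h^t/\mu_t\in\Xi$, and let $\rho=\max_t\|\operatorname{env}(F_t)\|_\Xi$.

Fix $i\in L_t$. We have $|V_{ji}|\le h^t_j$ for $j\ne i$ and $0\le V_{ii}\le1$, so
$$0\le h^t+V\mathbf e_i\le2h^t+\mathbf e_i.$$
Thus $(h^t+V\mathbf e_i)/\mu_t$ belongs to $\Xi$. It lies in $F_t$ because $TV=0$, and its $i$-th coordinate is at least $V_{ii}/\mu_t$. Summing the envelope of $F_t$ over $L_t$ gives
$$\rho\,\mu_t\ge\sum_{i\in L_t}V_{ii}.$$
Averaging over $t$ and using Lemma 3(2),
$$\rho\cdot\frac1N\sum_t\mu_t\ge\frac{\operatorname{tr}V}{2\sqrt n}\ge\frac{n-\ell}{8\sqrt n}.\tag{6}$$

It remains to bound the average scale. Set $Q_{ij}=\frac n{2\ell}V_{ji}^2$ for $i\ne j$ and $Q_{ii}=0$. By Lemma 4, this matrix is admissible in Lemma 3(3). The Cauchy–Schwarz inequality and Lemma 3(1) give
$$\|h^t\|_\Xi^2\le2\sqrt n\,\max_{t'}\sum_{j\in L_{t'}}(h^t_j)^2=\frac{4\ell}{\sqrt n}\max_{t'}\sum_{i\in L_t}\sum_{j\in L_{t'}}Q_{ij}.$$
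The average of $\|h^t\|_\Xi^2$ is therefore at most $16\ell\ln n/\sqrt n$. By Jensen's inequality,
$$\frac1N\sum_t\mu_t\le1+8n^{-1/4}\sqrt{\ell\ln n}.$$
Substituting into (6) completes the proof. ∎

**Proof of Theorem 1.** For the lower bounds, use instance (3). Any policy that depends only on $T\xi$ uses one decision on each fiber $F$, and so costs at least $\|\operatorname{env}(F)\|_\Xi$. The same holds for any partition that uses $T$.

Proposition 2 gives the bound $n/(\ell+1)$. If $\ell\ge\sqrt n$, the denominator in Proposition 3 is at most $72n^{1/4}\sqrt{\ell\ln n}$, which gives the second bound. If $\ell<\sqrt n$, the second bound follows from the first, since $n/(\ell+1)\ge n^{3/4}/(2\sqrt\ell)$.

For the upper bound, we combine Lemma 1 with Proposition 1. Using fewer than $\ell$ hyperplanes is harmless, because adding hyperplanes only refines the regions.

Suppose $\ell\le\sqrt n\ln^2n$, and set $k=\min\{\lfloor\ell/(16\Delta)\rfloor,\lfloor\sqrt n\rfloor\}$. If $k=0$, the static ratio $n$ is at most $16\Delta n/\ell$. Otherwise, Proposition 1(1) gives the ratio
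$$4n/k=O(n\ln n/\ell+\sqrt n),$$
and in this range $\sqrt n\le n^{3/4}\ln n/\sqrt\ell$.

Suppose instead that $\ell>\sqrt n\ln^2n$. Set $r=\lfloor\ell/(9000\Delta^4)\rfloor$, which is positive for large $n$. Proposition 1(2) gives the ratio
$$O\!\left(\frac{n\ln^4n}\ell+\frac{n^{3/4}\ln^3n}{\sqrt\ell}\right),$$
and in this range the first term is at most the second. ∎

**Proof of Theorem 2.** For the lower bound, use instance (3) on the simplex. A leaf containing $\mathbf 1/n$ is defined by at most $\ell$ tests. It contains the fiber through $\mathbf 1/n$ of the matrix formed by their normals, so Proposition 2 applies.

For the upper bound, assume (2) and fix $\lambda=2^m\le n$. Divide $[n]$ into $\lceil n/\lambda\rceil$ groups of size at most $\lambda$. Process each group $G$ by comparing $\xi(G)$ with $\lambda$.

- On the branch $\xi(G)\le\lambda$, the group is finished.
- On the branch $\xi(G)\ge\lambda$ with $|G|>1$, split $G$ as evenly as possible and process both halves.
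- On the branch $\xi(G)\ge\lambda$ with $G=\{i\}$, compare $\xi_i$ with $2\lambda,3\lambda,\dots$ until the first answer "$\le$".

Any node with an empty region is made a leaf.

Consider a node whose region contains a scenario $\xi$, and count the tests on its path, including its own. The initial groups require at most $2n/\lambda$ tests. There are at most $m$ generations of splitting. In each, the groups that split are disjoint and have total at least $\lambda$, so they cause at most $2n/\lambda$ further tests. The test of $\xi_i$ against $q\lambda$, $q\ge2$, occurs only if $\xi_i\ge(q-1)\lambda$, so there are at most $\sum_i\xi_i/\lambda\le n/\lambda$ such tests. The depth is therefore at most $(2m+3)n/\lambda$.

If $\xi$ lies in a leaf region $R$, then each coordinate is either bounded by $\lambda$ on $R$ or confined to an interval of length $\lambda$. Hence $\operatorname{env}(R)\le\xi+\lambda\mathbf 1$, and Lemma 1 gives a ratio of at most $1+\lambda$.

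Choose the least $m\ge0$ with $(2m+3)n\le2^m\ell$. Then $m\ge1$ and $2^{m-1}<(2m+1)n/\ell$, which implies $2^m=O((n/\ell)\ln(2n/\ell))$. If $2^m\le n$, use the tree above. Otherwise use the static policy, whose ratio is at most $n<2^m$. ∎

**Proof of Theorem 3.** For the lower bound, take the simplex, the cost $\phi(a)=a([n])$ and the point mass at $\mathbf 1/n$, and apply Proposition 2. Mixing in a small multiple of the uniform distribution shows that distributions with full support approach the same bound.

For the upper bound, note that $\phi$ is monotone, sublinear and polyhedral on $\mathbb R^n_+$. Applying Lemma 1(1) to the polytope $\{a\ge0:\phi(a)\le1\}$, we may assume
$$\phi(\mathbf 1)\le1\qquad\text{and}\qquad a([n])\le n\phi(a)\quad\forall a\ge0.$$
Set $m=\lceil2\log_2n\rceil$ and $B=\lfloor\ell/m\rfloor$. We construct a map $T$ with at most $\ell$ rows and an estimate $u(T\xi)\ge\xi$.

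If $B=0$, measure only $\xi([n])$ and set $u=\xi([n])\mathbf 1$. Then $\phi(u)\le n\phi(\xi)\le(mn/\ell)\phi(\xi)$.

If $B\ge1$, draw $m$ independent uniformly random maps $[n]\to[B]$ and measure all bucket totals. Let $u_i$ be the smallest total of a bucket containing $i$, so that $\xi\le u\le\xi([n])\mathbf 1$. For fixed $\xi$ and $i$, Markov's inequality and independence give
$$\Pr\big[u_i>\xi_i+2\xi([n])/B\big]\le2^{-m}\le n^{-2}.$$
With probability at least $1-1/n$, no coordinate exceeds this bound, and then $\phi(u)\le(1+2n/B)\phi(\xi)$. In every case $\phi(u)\le n\phi(\xi)$. The expectation of $\phi(u)$ over the maps is thus at most $(2+2n/B)\phi(\xi)$. Averaging over $\xi$ as well, some fixed choice of maps satisfies
$$\mathbb E\,\phi(u(T\xi))\le(2+2n/B)\,\mathbb E\,\phi(\xi).$$

In both cases the factor is $O(n\ln n/\ell)$, and $u$ is $1$-Lipschitz in the supremum norm. Choose a finite polyhedral partition of the target space in which every cell meeting $T\Xi$ is a cube of side $\varepsilon$. If $\xi$ and $\xi'$ share a region, then
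$$\xi'\le u(T\xi')\le u(T\xi)+\varepsilon\mathbf 1.$$
Consequently $\phi(\operatorname{env}(\Xi_{k(\xi)}))\le\phi(u(T\xi))+\varepsilon$. Taking expectations and letting $\varepsilon\downarrow0$ completes the proof. ∎
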